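\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\Ran}{Ran}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Adj}{Adj}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cP}{\mathcal P}
\newcommand{\cN}{\mathcal N}
\newcommand{\cK}{\mathcal K}

\begin{document}

\title{Controllability criteria for linear one-dimensional hyperbolic systems with controls in a closed cone}
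\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider linear one-dimensional hyperbolic systems with general boundary couplings, whose boundary controls must take values in a closed cone, convex or not. When the zero-order term is diagonal, we give necessary and sufficient frequency-domain conditions for approximate controllability in $L^q$, $1\le q<\infty$, and for exact controllability in $L^q$, $1\le q\le\infty$. For symmetric cones, every time larger than the sum $T_*$ of the travel times suffices. In particular, if the boundary matrix is invertible, a controllable system can be controlled with a single actuator active at each instant, and the infimum of the times in which this is possible is $T_*$. We also characterize exact controllability for bounded non-diagonal zero-order terms, when $1<q<\infty$, the speeds are uniformly distinct, and either the boundary matrix is invertible or the cone is convex. Flows in networks serve as an illustration.

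\medskip
\noindent Keywords: hyperbolic systems, difference equations, Hautus criteria, nonnegative controls, switching controls, sparse controls, flows in networks.
\end{abstract}

\section{Introduction}

Propagation in pipes, channels and transmission lines is commonly described by one-dimensional hyperbolic systems \cite{BC}. Their actuators are often subject to restrictions: a pump may only be able to inject, or several devices may be unable to work at the same time. This paper studies controllability under such restrictions for the system
\begin{equation}\label{eq:hyp}
\left\{
\begin{aligned}
&\partial_tR+\Lambda(x)\partial_xR+D(x)R=0, && t>0,\ x\in(0,1),\\
&\begin{pmatrix}R^+(t,0)\\R^-(t,1)\end{pmatrix}
=M\begin{pmatrix}R^+(t,1)\\R^-(t,0)\end{pmatrix}+Bu(t), && u(t)\in U.
\end{aligned}
\right.
\end{equation}
Here $R(t,x)\in\R^n$, the matrix of speeds $\Lambda$ is diagonal, and $R^+$, $R^-$ are the components with positive and negative speed. The real matrices $M$ and $B$, of sizes $n\times n$ and $n\times m$, are arbitrary. The matrix $D$ is diagonal unless stated otherwise. The set $U\subset\R^m$ is a \emph{closed cone}, that is, a nonempty closed set stable under multiplication by nonnegative numbers. It need not be convex. Examples are $\R^m_+$ and the set $U_s$ of vectors with at most $s$ nonzero components. Controls with values in $U_s$ are called \emph{sparse}, or \emph{switching} if $s=1$.

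The case $U=\R^m$ was treated by Chitour, Fueyo, Mazanti and Sigalotti \cite{CFMS}, building on \cite{CFMS0,FC,Yam}. They gave Hautus criteria for $L^q$-approximate controllability, $1\le q<\infty$, and for $L^1$-exact controllability, in the time $T_*$ equal to the sum of the travel times. They conjectured that the exact criterion also holds for $1<q<\infty$. For unconstrained controls acting at one end, minimal times have been studied with general $D$, see \cite{CN,HO} and the survey \cite{HOs}. Our aim is to obtain the two criteria of \cite{CFMS} for every closed cone, and the exact one for every exponent.

In finite dimension, controllability with nonnegative controls is characterized by a sign condition on real eigenvectors. This is due to Brammer \cite{Bra} and, in discrete time, to Evans and Murthy \cite{EM}. Joseph and Murthy \cite{JM} and Joseph \cite{Jos} treated sparse and nonnegative sparse controls in discrete time, and their conditions are the model for ours. In infinite dimension, spectral conditions for constrained approximate controllability of heat and retarded equations appear in \cite{Son}. Positive states of positive boundary control systems are considered in \cite{EK,EG}, and a duality method for conic constraints is developed in \cite{PTZ}. Switching controls were constructed in \cite{Zua,CES} using analyticity in time, and in \cite{Gug} for a single string. To our knowledge, no criterion for \eqref{eq:hyp} with a general cone was available.

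Two examples show what a constraint changes. With $n=2$, $\Lambda=I_2$ and $D=0$, System~\eqref{eq:hyp} amounts to $y(t)=My(t-1)+Bu(t)$. If $M=0$, $B=I_2$ and $U=U_1$, reachable states take values in the two coordinate axes, although the convex hull of $U$ is $\R^2$. So the constraint cannot be convexified. If $M$ is the rotation of angle $\vartheta\in(0,\pi)$, $B=(1,0)^T$ and $U=\R_+$, the states reached from $0$ in time $T$ take values in a sector of angle at most $T\vartheta$. This system is exactly controllable by Theorem~\ref{th:exact} below, but not before time $\pi/\vartheta$. So the time cannot in general be bounded in terms of the speeds.

Our main results, Theorems~\ref{th:approx} and~\ref{th:exact}, characterize approximate controllability for $q\in[1,\infty)$ and exact controllability for $q\in[1,\infty]$, for diagonal $D$ and any closed cone. Each criterion has three conditions. Complex frequencies involve the linear span of $U$, real frequencies its convex hull, and the frequency $-\infty$ the cone itself. The case $U=\R^m$ contains the conjecture of \cite{CFMS}, but that case follows quickly from the corona theorem of \cite{FC}. The main work is to replace an arbitrary, possibly unbounded, control by a $U$-valued one with the same effect. Theorem~\ref{th:time} shows that every $T>T_*$ suffices if $U=-U$, and that the threshold $T_*$ is sharp for switching controls. Thus, under the hypotheses of \cite{CFMS} and in any time $T>T_*$, only $\max(1,n-\rank M)$ actuators need to be active at each instant.

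Theorem~\ref{th:coupled} deals with exact controllability for bounded non-diagonal $D$. It assumes that $1<q<\infty$, that the speeds are uniformly distinct, and that $M$ is invertible or $U$ is convex. The sign condition must then be imposed twice, on the system and on its diagonal part. In particular, the direct analogue of Brammer's theorem is false for coupled systems.

Section~\ref{sec:not} fixes the notation. Section~\ref{sec:pb} sets up the problem and describes reachable states by a convolution identity. Section~\ref{sec:time} shows how to enforce the constraint within a bounded time. The criteria are stated and proved in Section~\ref{sec:crit} and applied to networks in Section~\ref{sec:net}. The Appendix contains a compactness argument.

\section{Notation}\label{sec:not}

Throughout, $U$ is a closed cone, $W$ is its linear span, $\Pi$ is the orthogonal projector onto $W$, and $\conv U$ is the convex hull of $U$. We write $|\cdot|$ for Euclidean norms, $\Adj$ for the adjugate, and $q'$ for the exponent conjugate to $q$. The space $L^q_c$ consists of the compactly supported $L^q$ functions on $\R$, scalar or vector-valued according to the context. Functions given on an interval are extended by zero. Pointwise statements on $L^q$ functions hold almost everywhere.

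The Laplace transform of a compactly supported measure or function is $\widehat\mu(p)=\int e^{-pt}\,d\mu(t)$, and $\delta_a$ is the Dirac mass at $a$. Given $\tau=(\tau_1,\dots,\tau_n)$ with positive entries, we set
\[
T_*=\tau_1+\dots+\tau_n,\qquad \tau_{\min}=\min_j\tau_j,\qquad \Gamma=\Z\tau_1+\dots+\Z\tau_n .
\]
Let $\cP$ be the convolution algebra of finite real combinations of the $\delta_\gamma$, $\gamma\in\Gamma$. A $\Z$-basis $\omega_1,\dots,\omega_d$ of $\Gamma$ identifies $\cP$ with $\R[x_1^{\pm1},\dots,x_d^{\pm1}]$, which is a unique factorization domain. The \emph{length} $\ell(\mu)$ of a nonzero $\mu\in\cP$ is the distance between its extreme atoms. It satisfies $\ell(\mu*\nu)=\ell(\mu)+\ell(\nu)$.

\section{Constrained controllability problems}\label{sec:pb}

We assume that $\Lambda=\diag(\lambda_1,\dots,\lambda_n)$, where each $\lambda_j$ has constant sign, the positive speeds are listed first, and $\lambda_j,1/\lambda_j\in L^\infty(0,1)$. Except in Section~\ref{sec:coupled} and the Appendix, $D=\diag(d_1,\dots,d_n)$ with $d_j\in L^1(0,1)$. These are the assumptions of \cite{CFMS}. As there, solutions are defined along characteristics.

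\subsection{Reduction to a difference equation}

Set
\[
\tau_j=\int_0^1\frac{dx}{|\lambda_j(x)|},\qquad
\zeta_j=\int_0^1\frac{d_j(x)}{|\lambda_j(x)|}\,dx,\qquad
K=M\diag(e^{-\zeta_1},\dots,e^{-\zeta_n}),
\]
and consider
\begin{equation}\label{eq:diff}
y(t)=K\big(y_j(t-\tau_j)\big)_{j=1}^n+Bu(t).
\end{equation}
Its state at time $t$ is $(y_j(t+\cdot))_j$, an element of $\Sigma^q=\prod_jL^q(-\tau_j,0)$. By \cite[Propositions~3.7 and~3.8]{CFMS}, both systems are well posed for $q\in[1,\infty]$, and an isomorphism between $\Sigma^q$ and $L^q((0,1),\R^n)$ carries the trajectories of \eqref{eq:diff} to those of \eqref{eq:hyp} with the same control. It has the form
\begin{equation}\label{eq:char}
R_j(t,x)=\alpha_j(x)\,y_j(t-\kappa_j(x)),\qquad \kappa_j'=1/\lambda_j,\qquad \alpha_j,\,1/\alpha_j\in L^\infty(0,1).
\end{equation}
We identify the two systems. Put
\[
Q=\diag(\delta_{-\tau_1},\dots,\delta_{-\tau_n})-K\delta_0,\qquad
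H(p)=\widehat Q(p)=\diag(e^{p\tau_1},\dots,e^{p\tau_n})-K .
\]

\subsection{Controllability notions}

\begin{definition}
A \emph{$U$-control} is an $L^q$ function with values in $U$. System~\eqref{eq:hyp} is \emph{$L^q$-exactly} (respectively, \emph{$L^q$-approximately}) \emph{$U$-controllable in time $T$} if, from every initial state, the states reached in time $T$ with $U$-controls fill (respectively, are dense in) the state space. It has the corresponding property \emph{from the origin} if this holds for the set of states reached from $0$ with $U$-controls of any duration.
\end{definition}

Changing the initial state translates the set reached in time $T$, so it is enough to consider the initial state $0$. Since $0\in U$, the set reached from $0$ grows with $T$. From now on, a control of duration $T$ acts on $[-T,0]$, the solution vanishes before time $-T$, and the final state is read at time $0$.

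We use the following two known results.

\begin{theorem}[{\cite[Theorem~5.1]{CFMS}}]\label{th:CFMS}
Let $q\in[1,\infty)$. System~\eqref{eq:hyp} is $L^q$-approximately $\R^m$-controllable in time $T_*$ if and only if $\rank[K,B]=n$ and $\rank[H(p),B]=n$ for all $p\in\C$.
\end{theorem}

\begin{theorem}[{\cite[Theorem~4.2]{FC}}]\label{th:FC}
Let $f_1,\dots,f_k$ be finite real combinations of Dirac masses on $\R_-$ such that $\inf_{p\in\C}\sum_i|\widehat f_i(p)|>0$. Then there are compactly supported measures $\mu_i$ on $\R_-$ with $\sum_if_i*\mu_i=\delta_0$.
\end{theorem}

\subsection{Representation of the reachable states}

As in realization theory \cite{Yam}, we view the state space as a quotient. Let $\Omega^q$ be the space of $\R^n$-valued functions in $L^q_c$ supported in $\R_-$. It contains $\Sigma^q$.

\begin{lemma}\label{lem:rep}
Let $q\in[1,\infty]$. Then $\Omega^q=\Sigma^q\oplus Q*\Omega^q$, and the projection $\pi$ onto $\Sigma^q$ is bounded on functions supported in a given compact set. The state produced by a control $u$ on $[-T,0]$ is $\psi=\pi(Bu)$. More precisely,
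\begin{equation}\label{eq:rep}
\psi=Bu-Q*z,
\end{equation}
where $z$ is supported in $[-T,0]$ and $\|z\|_q\le C_T\|u\|_q$.
\end{lemma}

\begin{proof}
Let $f\in\Omega^q$ be supported in $[-a,0]$. Put $\tilde f_j=f_j1_{(-\infty,-\tau_j)}$ and $z_j=\tilde f_j(\cdot-\tau_j)$. Then $f-Q*z=(f-\tilde f)+Kz$. The first term is in $\Sigma^q$, and the second vanishes outside $[-a+\tau_{\min},0]$. Repeating this finitely many times decomposes $f$ boundedly.

If $z\in\Omega^q$ is nonzero, let $c<0$ be the minimum of its support, attained by the component $z_j$. The support of $(Q*z)_j$ then begins at $c-\tau_j<-\tau_j$, so $Q*z\notin\Sigma^q$. Hence the sum is direct.

Finally, let $y$ be the solution associated with $u$, and put $z_j(t)=y_j(t-\tau_j)1_{\R_-}(t)$. Then $y1_{\R_-}=Kz+Bu$ and $y_j1_{\R_-}=\psi_j+z_j(\cdot+\tau_j)$, which gives \eqref{eq:rep}. Iterating \eqref{eq:diff} yields
\begin{equation}\label{eq:mu}
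y=\mu_T*u\quad\text{on }\R_-,\qquad
\mu_T=\sum_{0\le k\le T/\tau_{\min}}\big(K\diag(\delta_{\tau_1},\dots,\delta_{\tau_n})\big)^{*k}B,
\end{equation}
and the bound on $z$ follows.
\end{proof}

For $\R^n$-valued $f,\tilde f\in L^q_c$, we write
\[
f\equiv\tilde f\quad\text{if}\quad f-\tilde f=Q*z\ \text{ for some }z\in L^q_c .
\]
Here $z$ need not be supported in $\R_-$, so this relation is translation invariant.

Let $\Delta=\det Q\in\cP$. Its smallest atom is $-T_*$. We denote its largest atom by $-T_0$ and set $L=\ell(\Delta)=T_*-T_0$. Note that $T_0\ge0$, with equality if and only if $M$ is invertible.

\begin{lemma}\label{lem:causal}
Let $z\in L^q_c$ be $\R^n$-valued. Then $\Delta*z\equiv0$. Moreover, if $Q*z$ vanishes on $(-T_0,\infty)$, then $z\in\Omega^q$.
\end{lemma}

\begin{proof}
We have $\Delta*z=Q*\Adj Q*z=\Adj Q*Q*z$, which proves the first claim. Since $\Adj Q$ is supported in $\R_-$, under the second assumption $\Delta*z$ vanishes on $(-T_0,\infty)$. If the support of $z$ ends at $c$, that of $\Delta*z$ ends at $c-T_0$, because the largest atom of $\Delta$ is isolated. Thus $c\le0$.
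\end{proof}

\begin{lemma}\label{lem:div}
Let $\mu\in\cP$ be nonzero, let $I$ be a compact interval of length $\ell(\mu)$, and let $J$ be a compact interval. There is a nonnegative $\nu\in\cP$ such that every scalar $f\in L^q$ supported in $J$ can be written $f=\mu*h+\tilde f$, with $h\in L^q_c$, $\tilde f$ supported in $I$, and $|\tilde f|\le\nu*|f|$.
\end{lemma}

\begin{proof}
If $\ell(\mu)=0$, then $\mu$ is invertible and we take $\tilde f=0$. Otherwise let $I=[a,b]$, let $\beta$ be the largest atom of $\mu$, and let $\eta$ be the smallest gap between two atoms. Suppose that $f$ vanishes to the right of $c>b$, and let $f_0$ be its restriction to $[\max(b,c-\eta),c]$. Subtracting $\mu*\delta_{-\beta}*f_0/\mu(\{\beta\})$ from $f$ removes $f_0$ and adds multiples of translates of $f_0$ supported in $[a,c-\eta]$. After finitely many steps, nothing remains to the right of $b$. We then proceed symmetrically to the left of $a$, which adds nothing to the right of $b$. The number of steps depends only on $\mu$, $I$ and $J$, and all translations belong to $\Gamma$.
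\end{proof}

\section{Upper bounds on the time needed to enforce the constraint}\label{sec:time}

\begin{definition}
A number $T_1\ge0$ is \emph{sufficient for $U$} if, for every $q\in[1,\infty]$ and every $W$-valued $u\in L^q_c$, there is a $U$-control $\tilde u$ supported in $[0,T_1]$ such that $Bu\equiv B\tilde u$.
\end{definition}

By translation invariance, $[0,T_1]$ may be replaced by any interval of the same length. No controllability assumption is made in this section.

\subsection{Symmetric cones}

\begin{proposition}\label{prop:sym}
If $U$ is a linear subspace, then $L$ is sufficient for $U$. If $U=-U$, then every $T_1>L$ is sufficient for $U$.
\end{proposition}

The second assertion rests on the following fact.

\begin{lemma}\label{lem:short}
Let $\mathcal J$ be a nonzero ideal of $\cP$ whose elements have no common irreducible factor. For every $\eta>0$, $\mathcal J$ contains a nonzero element of length at most $\eta$.
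\end{lemma}

\begin{proof}
Pick a nonzero $a\in\mathcal J$. For each irreducible factor of $a$, its multiples in $\mathcal J$ form a proper real subspace of $\mathcal J$. Finitely many such subspaces cannot cover $\mathcal J$, so there is a nonzero $b\in\mathcal J$ coprime to $a$. Multiplying by monomials, we may assume that $a$ and $b$ are coprime in $\R[x_1,\dots,x_d]$, of degrees $\alpha$ and $\beta$.

The space of polynomials of degree at most $N$ has dimension $\mathsf d(N)=\binom{N+d}{d}$. Consider its subspace $V_N\subset\mathcal J$ formed by the polynomials $af+bh$ with $\deg f\le N-\alpha$ and $\deg h\le N-\beta$. The solutions of $af+bh=0$ are the multiples of $(b,-a)$. So, for large $N$, the codimension of $V_N$ is
\[
\mathsf d(N)-\mathsf d(N-\alpha)-\mathsf d(N-\beta)+\mathsf d(N-\alpha-\beta)=o(N^{d-1}).
\]
The $\mathsf d(N)$ monomials of degree at most $N$ are Dirac masses located in an interval of length $O(N)$. Hence some interval of length $\eta$ contains at least $cN^{d-1}$ of them, with $c>0$ independent of $N$. For large $N$, their span meets $V_N$ nontrivially.
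\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sym}]
Choose a basis $v_1,\dots,v_k$ of $W$ in $U$, put $b_i=Bv_i$, and write $u=\sum_iu_iv_i$. If $U=W$, it is enough to divide each $u_i$ by $\Delta$ with remainder supported in $[0,L]$, by Lemmas~\ref{lem:causal} and~\ref{lem:div}.

Assume now that $U=-U$. Let $\mathcal M_i$ be the submodule of $\mathcal M=\cP^n/Q*\cP^n$ generated by $b_1\delta_0,\dots,b_i\delta_0$, with $\mathcal M_0=0$. Then $\mathcal M_i/\mathcal M_{i-1}\simeq\cP/\mathcal I_i$, where
\[
\mathcal I_i=\Big\{\mu\in\cP:\ \mu b_i\in Q*\cP^n+\sum_{j<i}\cP b_j\Big\}.
\]
This ideal contains $\Delta$. Let $c_i$ be the greatest common divisor of its elements.

Localize $\cP$ at an irreducible element. We obtain a discrete valuation ring, with valuation $\operatorname{val}$. By the Smith normal form, the localization of $\mathcal M$ has composition length $\operatorname{val}(\Delta)$. That of $\cP/\mathcal I_i$ has composition length $\operatorname{val}(c_i)$. Hence $\sum_i\operatorname{val}(c_i)\le\operatorname{val}(\Delta)$. It follows that $c_1*\dots*c_k$ divides $\Delta$, and so $\sum_i\ell(c_i)\le L$.

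Apply Lemma~\ref{lem:short} to the ideals $\{\mu:c_i*\mu\in\mathcal I_i\}$. We get nonzero $\mu_i\in\mathcal I_i$ with $\sum_i\ell(\mu_i)\le T_1$. Choose consecutive intervals $I_i\subset[0,T_1]$ of lengths $\ell(\mu_i)$.

By Lemma~\ref{lem:div}, $u_k=\mu_k*h+\tilde u_k$ with $\tilde u_k$ supported in $I_k$. Since $\mu_k\in\mathcal I_k$, the function $(\mu_k*h)b_k$ is congruent to a combination of $b_1,\dots,b_{k-1}$ with coefficients in $L^q_c$. We add these coefficients to $u_1,\dots,u_{k-1}$ and repeat with the indices $k-1,\dots,1$. This gives $Bu\equiv B\sum_i\tilde u_iv_i$ with $\tilde u_i$ supported in $I_i$. The new control is $U$-valued because $\R v_i\subset U$.
\end{proof}

\subsection{General cones}

For cones that are not symmetric, we need the condition
\begin{equation}\tag{H2}\label{H2}
H(p)\R^n+B\conv U=\R^n\qquad\text{for every }p\in\R .
\end{equation}
Equivalently, there are no $p\in\R$ and $g\in\R^n\setminus\{0\}$ such that $g^TH(p)=0$ and $g^TBv\le0$ for all $v\in U$.

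The function $\widehat\Delta=\det H$ has finitely many real zeros. At each of them, finitely many elements of $U$ suffice to represent the vectors of a basis of $\R^n$ and their opposites as in \eqref{H2}. So, under \eqref{H2}, there is a family $v_0,\dots,v_{r-1}\in U$ spanning $W$ such that, with $b_i=Bv_i$,
\begin{equation}\label{eq:frame}
p\in\R,\quad g\in\R^n\setminus\{0\},\quad g^TH(p)=0\quad\Longrightarrow\quad\max_ig^Tb_i>0 .
\end{equation}
We fix any such family and read the indices of $v_i$ and $b_i$ modulo $r$.

\begin{proposition}\label{prop:cone}
Assume \eqref{H2}. For every sufficiently large $\theta>0$, there is a multiple $N$ of $r$ such that $N\theta$ is sufficient for $U$. Moreover, the control $\tilde u$ can be chosen so that $\tilde u(t)\in\R_+v_j$ for $t\in(j\theta,(j+1)\theta)$, $0\le j<N$.
\end{proposition}

The idea is to add to $u$ a large nonnegative control that has no effect. The next two lemmas provide a bounded one. The first belongs to the circle of results on positive multiples going back to Poincar\'e and P\'olya. Statements of this kind for convolutions are found in \cite{DE,KV}, and we prove the version that we need.

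\begin{lemma}\label{lem:pos}
Let $F$ be a finite real combination of Dirac masses. Let $\chi\ne0$ be a real polynomial, all of whose roots are real, such that $\widehat F/\chi$ is entire. Then $\widehat F/\chi=\widehat\Phi$ for a compactly supported real measure $\Phi$. If $\widehat\Phi>0$ on $\R$, there is a continuous compactly supported function $\varphi$ such that $\Phi*\varphi\ge0$ on $\R$ and $\Phi*\varphi\ge1$ on $[0,L]$.
\end{lemma}

\begin{proof}
If $\chi$ is constant, take $\Phi=F/\chi$. Otherwise take $\Phi=F*\mathsf e$, where $\mathsf e$ is the fundamental solution of $\chi(d/dt)$ supported in $\R_+$. On $\R_+$, the function $\mathsf e$ is a combination of terms $t^le^{pt}$, where $p$ is a root of $\chi$ of multiplicity greater than $l$. Convolution with $F$ annihilates these terms, so $\Phi$ vanishes beyond the largest atom of $F$. Since $\chi(d/dt)\Phi=F$, the first claim follows.

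Assume that $\widehat\Phi>0$ on $\R$, and let $[\alpha,\beta]$ be the convex hull of the support of $\Phi$. Either $\Phi$ is a finite combination of Dirac masses, or it is a function given by an entire function on each of finitely many intervals. In both cases it has constant sign near $\alpha$ and near $\beta$. These signs are those of $\widehat\Phi$ near $+\infty$ and $-\infty$, so they are positive.

There is then $x_0>0$ such that, for all $\epsilon\in(0,1]$ and $c\in[\alpha,\beta]$,
\begin{equation}\label{eq:tails}
\int_{[c,\beta]}e^{xs-\epsilon s^2}d\Phi(s)\ge0\ \text{ if }x\ge x_0,\qquad
\int_{[\alpha,c]}e^{xs-\epsilon s^2}d\Phi(s)\ge0\ \text{ if }x\le-x_0 .
\end{equation}
Indeed, let $\Phi\ge0$ on $[\beta-\eta,\beta]$. The first inequality is clear for $c\ge\beta-\eta$. For smaller $c$, the integral is at least $c_1e^{x(\beta-\eta/2)}-c_2e^{x(\beta-\eta)}$, with $c_1,c_2>0$ independent of $x\ge0$, $\epsilon$ and $c$. The second inequality is symmetric.

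Since $\widehat\Phi>0$ on $[-x_0,x_0]$, we can fix $\epsilon$ so small that $\int e^{xs-\epsilon s^2}d\Phi(s)>0$ for $|x|\le x_0$. Let $a=x_0/(2\epsilon)+|\alpha|+|\beta|$ and $\varphi_0(t)=e^{-\epsilon t^2}1_{[-a,a]}(t)$. Then
\[
\Phi*\varphi_0(t)=e^{-\epsilon t^2}\int_{|t-s|\le a}e^{2\epsilon ts-\epsilon s^2}d\Phi(s).
\]
If $|2\epsilon t|\le x_0$, the domain of integration contains $[\alpha,\beta]$. Otherwise the integral is zero or has one of the forms \eqref{eq:tails}. Thus $\Phi*\varphi_0\ge0$, and its integral $\widehat\Phi(0)\widehat\varphi_0(0)$ is positive. We obtain $\varphi$ by convolving $\varphi_0$ with a large multiple of the indicator function of a long interval.
\end{proof}

Fix a real polynomial $\chi$, all of whose roots are real, such that $\widehat\Delta/\chi$ is entire and positive on $\R$. The second lemma is a finite-dimensional argument in the spirit of \cite{Bra,Jos}.

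\begin{lemma}\label{lem:imp}
Assume \eqref{eq:frame} and let $\theta>0$. There is a finitely supported sequence $(a_j)_{j\ge0}$ of nonnegative numbers, with $a_j\ge1$ for $j<r$, such that
$\chi(p)^{-1}\Adj H(p)\sum_ja_je^{-j\theta p}b_j$ is entire.
\end{lemma}

\begin{proof}
Let $\mathcal O$ be the ring of real-analytic functions on $\R$, and let $\mathcal E=\mathcal O^n/H\mathcal O^n$. We have $\chi\mathcal O^n=\widehat\Delta\mathcal O^n\subset H\mathcal O^n$. So $\mathcal E$ is finite-dimensional, and each linear form on it is a finite sum $\xi(f)=\sum_{p,l}g_{p,l}^Tf^{(l)}(p)$ over roots $p$ of $\chi$.

Suppose that $\xi\ne0$. Let $p_0$ be the smallest root with a nonzero coefficient, let $l$ be the largest order with $g_{p_0,l}\ne0$, and put $g=(-1)^lg_{p_0,l}$. By the Leibniz rule,
\[
\lim_{t\to+\infty}t^{-l}e^{tp_0}\,\xi\big(p\mapsto e^{-tp}f(p)\big)=g^Tf(p_0),\qquad f\in\mathcal O^n .
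\]
Taking for $f$ the columns of $H$ gives $g^TH(p_0)=0$. By \eqref{eq:frame}, $g^Tb_i>0$ for some $i$. Hence $\xi$ is positive on the class $x_j\in\mathcal E$ of $e^{-j\theta p}b_j$ for all large $j\in i+r\Z$.

The convex cone generated by the $x_j$ is therefore contained in no half-space, so it equals $\mathcal E$. In particular, it contains $-(x_0+\dots+x_{r-1})$. This yields coefficients $a_j$ as in the statement with $\sum_ja_je^{-j\theta p}b_j=H(p)f(p)$ for some $f\in\mathcal O^n$. We conclude by multiplying by $\Adj H(p)$.
\end{proof}

A bounded control cannot dominate an unbounded one. We will therefore multiply it by a majorant of $u$ that is almost invariant under $\Gamma$, a device similar to the Rubio de Francia iteration of harmonic analysis. For $f\ge0$ in $L^q(\R)$ and $\epsilon\in(0,1]$, let
\begin{equation}\label{eq:rho}
\rho(t)=\sum_{k\in\Z^n}e^{-\epsilon(|k_1|+\dots+|k_n|)}f(t-k\cdot\tau).
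\end{equation}
Then $\rho\in L^q(\R)$ and $\rho\ge f$. Shifting the summation index shows that
\begin{equation}\label{eq:slow}
|\rho(t-\gamma)-\rho(t)|\le C_\gamma\,\epsilon\,\rho(t),\qquad\gamma\in\Gamma,
\end{equation}
with $C_\gamma$ independent of $f$ and $\epsilon$.

\begin{proof}[Proof of Proposition~\ref{prop:cone}]
\emph{Step 1: a bounded control with no effect.} Let $G=[Q,b_0\delta_0,\dots,b_{r-1}\delta_0]$ and $\Theta=\det(G*G^T)\in\cP$. By \eqref{eq:frame}, $\widehat G(p)$ has rank $n$ for real $p$, so $\widehat\Theta>0$ on $\R$. The matrix $Y=G^T*\Adj(G*G^T)$ has entries in $\cP$ and satisfies
\begin{equation}\label{eq:theta}
G*Y=\Theta I_n .
\end{equation}

Let $\Psi$ be the compactly supported measure with $\widehat\Psi=\widehat\Delta/\chi$. Lemma~\ref{lem:pos}, applied to $F=\Theta*\Delta$, gives $\varphi$ such that $w=\Theta*\Psi*\varphi$ is nonnegative and at least $1$ on $[0,L]$. Take any $\theta$ such that $w$ is supported in $(-\theta/2,\theta/2)$. Let $(a_j)$ be given by Lemma~\ref{lem:imp}, and let $N$ be a multiple of $r$ with $a_j=0$ for $j\ge N$. For $0\le i<r$, set
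\[
\nu_i=\sum_{j\ge0,\ j\in i+r\Z}a_j\delta_{j\theta},\qquad h_i=\Psi*\varphi*\nu_i,\qquad w_i=\Theta*h_i=w*\nu_i .
\]
The function $w_i$ is nonnegative and is at least $1$ on $I_i=[i\theta,i\theta+L]$. It vanishes outside the union $J_i\supset I_i$ of the intervals $(j\theta-\theta/2,j\theta+\theta/2)$ with $0\le j<N$ and $j\in i+r\Z$. The sets $J_i$ are pairwise disjoint.

By Lemma~\ref{lem:pos}, the entire function in Lemma~\ref{lem:imp} is the transform of a compactly supported vector measure. Let $z$ be its convolution with $\varphi$. The functions $z$ and $h_i$ are bounded and compactly supported. Comparing Laplace transforms, we find
\begin{equation}\label{eq:null}
\sum_ih_ib_i=Q*z .
\end{equation}
None of these objects depends on $u$ or $q$.

\emph{Step 2: modulation.} Let $u\in L^q_c$ be $W$-valued. Decomposing $u$ along the $v_i$ and dividing by $\Delta$, we get $Bu\equiv\sum_iu_ib_i$ with $u_i\in L^q$ supported in $I_i$. Define $\rho$ by \eqref{eq:rho} with $f=\sum_i|u_i|$.

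Write $O(\epsilon\rho)$ for a function that is bounded in norm by $C\epsilon\rho$ and supported in $[-C,C]$, where $C$ is independent of $\epsilon$. By \eqref{eq:slow}, this class is stable under convolution with elements of $\cP$. It is therefore stable under taking remainders as in Lemma~\ref{lem:div}. Also by \eqref{eq:slow},
\[
\mu*(\rho h)-\rho\,(\mu*h)=O(\epsilon\rho)
\]
for fixed $\mu\in\cP$ and fixed bounded compactly supported $h$.

Multiplying \eqref{eq:null} by $\rho$ thus gives $\sum_i\rho h_ib_i=Q*(\rho z)+e$ with $e=O(\epsilon\rho)$. We convolve this identity with $\Theta$. On the left, $\Theta*(\rho h_i)=\rho w_i+O(\epsilon\rho)$. On the right, \eqref{eq:theta} gives $\Theta*e=G*(Y*e)\equiv\sum_iO(\epsilon\rho)\,b_i$. Hence
\[
\sum_i(\rho w_i+e_i)\,b_i\equiv0,\qquad e_i=O(\epsilon\rho).
\]
Dividing $e_i$ by $\Delta$, we may assume in addition that $e_i$ is supported in $I_i$.

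\emph{Step 3: conclusion.} Fix $\epsilon$ so small that $|e_i|\le\rho/2$ for all $i$, and put $\tilde u_i=u_i+2(\rho w_i+e_i)\in L^q$. On $I_i$ we have $\tilde u_i\ge-\rho+2\rho-\rho=0$. Elsewhere $\tilde u_i=2\rho w_i\ge0$. Moreover, $\tilde u_i$ vanishes outside $J_i$, and $Bu\equiv B\sum_i\tilde u_iv_i$. This is the statement with all intervals shifted by $-\theta/2$. Translation invariance concludes the proof.
\end{proof}

\section{Controllability criteria}\label{sec:crit}

\subsection{Statement of the criteria}

Besides \eqref{H2}, we use the following conditions.
\begin{description}
\item[(H1)] $\rank[H(p),B\Pi]=n$ for every $p\in\C$.
\item[(H1$^+$)] There is $\alpha>0$ such that $|g^TH(p)|+|g^TB\Pi|\ge\alpha|g|$ for all $p\in\C$ and $g\in\C^n$.
\item[(H3)] $\Ran K+BU$ is dense in $\R^n$.
\item[(H3$^+$)] There is $C>0$ such that every $x\in\R^n$ can be written $x=Kz+Bv$ with $z\in\R^n$, $v\in U$ and $|z|+|v|\le C|x|$.
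\end{description}
The last two conditions hold automatically if $M$ is invertible. If $U$ is convex or is a finite union of polyhedral cones, each of them is equivalent to $\Ran K+BU=\R^n$.

\begin{theorem}\label{th:approx}
Let $D$ be diagonal, let $U$ be a closed cone, and let $q\in[1,\infty)$. The following assertions are equivalent:
\begin{enumerate}
\item System~\eqref{eq:hyp} is $L^q$-approximately $U$-controllable in some time $T$;
\item it is $L^q$-approximately $U$-controllable from the origin;
\item conditions \textup{(H1)}, \textup{(H2)} and \textup{(H3)} hold.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{th:exact}
Let $D$ be diagonal, let $U$ be a closed cone, and let $q\in[1,\infty]$. The following assertions are equivalent:
\begin{enumerate}
\item System~\eqref{eq:hyp} is $L^q$-exactly $U$-controllable in some time $T$;
\item it is $L^q$-exactly $U$-controllable from the origin;
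\item conditions \textup{(H1$^+$)}, \textup{(H2)} and \textup{(H3$^+$)} hold.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{th:time}
Assume the equivalent assertions of Theorem~\ref{th:approx}, or those of Theorem~\ref{th:exact}. The time $T$ in the first assertion can be chosen independently of $q$. Moreover:
\begin{enumerate}
\item if $U=-U$, every $T>T_*$ is admissible, and if $U$ is a subspace, so is $T=T_*$;
\item if $U$ is contained in a finite union of subspaces of dimension $s\ge1$, every admissible $T$ satisfies $T\ge T_*/s$.
\end{enumerate}
\end{theorem}

If $U=-U$, then $\conv U=W$, so (H2) follows from (H1). If $U=\R^m$, then (H3$^+$) follows from (H1$^+$) by letting $p\to-\infty$. Thus (H1$^+$) alone characterizes unconstrained $L^q$-exact controllability in time $T_*$ for all $q\in[1,\infty]$, which includes the conjecture of \cite{CFMS}. For sparse controls we obtain the following.

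\begin{corollary}\label{cor:sparse}
Let $D$ be diagonal and $1\le s\le m$. Let ``controllable'' mean either $L^q$-approximately controllable with $q\in[1,\infty)$, or $L^q$-exactly controllable with $q\in[1,\infty]$.
\begin{enumerate}
\item Suppose that \eqref{eq:hyp} is $\R^m$-controllable in some time. It is $U_s$-controllable in some time if and only if $s\ge n-\rank M$, and then in every time $T>T_*$. If $M$ is invertible, the infimum of the times of $U_1$-controllability is $T_*$.
\item Suppose that \eqref{eq:hyp} is $\R_+^m$-controllable in some time. It is $(U_s\cap\R^m_+)$-controllable in some time if and only if $s\ge n-\rank M$.
\end{enumerate}
\end{corollary}

\begin{proof}
Intersecting $\R^m$ or $\R_+^m$ with $U_s$ changes neither the span nor the convex hull. So only the condition $\Ran K+BU=\R^n$ has to be examined. The space $\R^n/\Ran K$ has dimension $n-\rank M$. Finitely many cones of smaller dimension cannot cover it. Conversely, by Carath\'eodory's theorem, a linear (respectively, nonnegative) combination of vectors of this space is such a combination of at most $n-\rank M$ of them. The statements on the time come from Theorem~\ref{th:time}.
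\end{proof}

\subsection{Proofs of the criteria}

The final part of the control is obtained by solving \eqref{eq:diff} backward.

\begin{lemma}\label{lem:back}
Let $\psi\in\Sigma^q$. Under \textup{(H3$^+$)}, there are a $U$-control $u_0$ supported in $[-T_0,0]$ and a function $f\in\Omega^q$ vanishing on $(-T_0,\infty)$ such that
\begin{equation}\label{eq:back}
\psi-Bu_0-f-e\in Q*\Omega^q
\end{equation}
with $e=0$. Under \textup{(H3)}, if $\psi$ is bounded and $\epsilon>0$, the same holds for some $e$ supported in $[-T_0,0]$ with $|e|\le\epsilon$.
\end{lemma}

\begin{proof}
Under (H3$^+$), the pair $(z,v)$ can be chosen as a Borel function of $x$. For $|x|=1$, take the lexicographic minimum of the compact set of admissible pairs, and extend by homogeneity.

Split $[-T_0,0]$ into intervals of length at most $\tau_{\min}$ and treat them from right to left, starting with $f=\psi$. Suppose that $f$ vanishes to the right of the current interval $J$. Write $f1_J=Kz+Bv+e_J$, with all functions supported in $J$ and $v$ a $U$-control. Under (H3$^+$), the Borel selection gives $z,v\in L^q$ and $e_J=0$. Under (H3), $f$ is bounded by induction, so we can take $z$ and $v$ with finitely many values and $|e_J|\le\epsilon$. Replace $f$ by
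\[
f-Bv-e_J+Q*z=f-f1_J+\big(z_j(\cdot+\tau_j)\big)_j ,
\]
which vanishes on $J$ and to its right. At the end, $u_0$ and $e$ are the sums of the functions $v$ and $e_J$.
\end{proof}

In Theorems~\ref{th:approx} and~\ref{th:exact}, the first assertion clearly implies the second.

\begin{proof}[Proof of Theorem~\ref{th:approx}]
Assume the second assertion. By \eqref{eq:rep}, every state $\psi$ reached with a $U$-control $u$ satisfies
\begin{align}
\widehat\psi(p)&=B\widehat u(p)-H(p)\widehat z(p), && p\in\C,\label{eq:nec1}\\
\psi(t)&=Bu(t)+Kz(t), && t\in(-\tau_{\min},0).\label{eq:nec2}
\end{align}
For $g\ne0$, the functional $\psi\mapsto g^T\widehat\psi(p)$ is continuous and nonzero on $\Sigma^q$. If (H1) fails, then by \eqref{eq:nec1} one such functional vanishes on all reachable states. If (H2) fails, one such real functional is nonpositive on them. Both contradict density. By \eqref{eq:nec2}, limits of reachable states take values in the closure of $\Ran K+BU$ on $(-\tau_{\min},0)$. This gives (H3).

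Assume the third assertion. Let $T_1$ be any number sufficient for $U$; one exists by Proposition~\ref{prop:cone}. Let $\psi\in\Sigma^q$ be bounded, let $\epsilon>0$, and take $u_0,f,e$ from Lemma~\ref{lem:back}. Condition (H3) implies $\rank[K,B\Pi]=n$. So Theorem~\ref{th:CFMS}, with $B\Pi$ in place of $B$, gives a $W$-valued control $u$ and $e_1\in\Sigma^q$ such that
\[
\pi\big(f(\cdot-T_0)\big)=\pi(Bu)+e_1,\qquad\|e_1\|_q\le\epsilon .
\]
Put $e_2=e_1(\cdot+T_0)$. Then $f-e_2\equiv Bu(\cdot+T_0)\equiv Bu_1$ for some $U$-control $u_1$ supported in $[-T_0-T_1,-T_0]$. The function $f-e_2-Bu_1$ vanishes on $(-T_0,\infty)$, so it lies in $Q*\Omega^q$ by Lemma~\ref{lem:causal}. Together with \eqref{eq:back}, this gives
\[
\psi-\pi\big(B(u_0+u_1)\big)=\pi(e+e_2).
\]
The right-hand side has norm at most $C\epsilon$, since $e+e_2$ is supported in a fixed interval. The function $u_0+u_1$ is a $U$-control because the two terms act at different times. Bounded states are dense, so the system is approximately $U$-controllable in time $T_0+T_1$.
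\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:exact}]
Assume the second assertion. Condition (H2) follows from \eqref{eq:nec1} as before.

Suppose that (H3$^+$) fails. In a representation $x=Kz+Bv$ one can always take $|z|\le C(|x|+|v|)$. Hence there are unit vectors $x_k$, $k\ge1$, such that $x_k\in\Ran K+Bv$ and $v\in U$ imply $|v|\ge2^k$. Let $\psi$ be equal to $x_k$ on disjoint subintervals of $(-\tau_{\min},0)$ of lengths $2^{-k}\tau_{\min}$, and to $0$ elsewhere. By \eqref{eq:nec2}, no integrable $U$-control reaches this bounded state. So (H3$^+$) holds.

Suppose that (H1$^+$) fails. Then there are $p_k\in\C$ and unit vectors $g_k\in\C^n$ with
\begin{equation}\label{eq:bad}
\epsilon_k:=|g_k^TH(p_k)|+|g_k^TB\Pi|\longrightarrow0 .
\end{equation}
The real parts of the $p_k$ are bounded above by the form of $H$. They are bounded below because (H3$^+$) gives $\rank[K,B\Pi]=n$. By \eqref{eq:nec1}, for each $\psi\in\Sigma^q$ we then have $|g_k^T\widehat\psi(p_k)|\le C_\psi\epsilon_k$. By the uniform boundedness principle, the functionals $\psi\mapsto g_k^T\widehat\psi(p_k)$ have norms $O(\epsilon_k+1/k)$. But the $k$th functional takes the value $1$ on the complex state with components $\overline{g_{k,j}}\,e^{p_kt}/\tau_j$, and these states are bounded. This contradiction proves (H1$^+$).

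Assume the third assertion. Let $f_1,\dots,f_k$ be the $n\times n$ minors of $G_0=[Q,B\Pi\delta_0]$. By the Cauchy--Binet formula and (H1$^+$), the sum $\sum_i|\widehat f_i|^2=\det(\widehat G_0\widehat G_0^*)$ is bounded away from zero on $\C$. Theorem~\ref{th:FC} gives $\sum_if_i*\mu_i=\delta_0$, where the $\mu_i$ can be taken real. Cramer's rule gives $f_iI_n=G_0*Y_i$ for matrices $Y_i$ over $\cP$. Hence $G_0$ has the right inverse $\sum_iY_i*\mu_i$. Consequently, every $\R^n$-valued $f\in L^q_c$ satisfies $f\equiv Bu$ for some $W$-valued $u\in L^q_c$.

Let $T_1$ be sufficient for $U$. Given $\psi\in\Sigma^q$, take $u_0$ and $f$ from Lemma~\ref{lem:back}, with $e=0$. Then $f\equiv Bu_1$ for a $U$-control $u_1$ supported in $[-T_0-T_1,-T_0]$. By Lemma~\ref{lem:causal}, $f-Bu_1\in Q*\Omega^q$. Therefore $\psi=\pi(B(u_0+u_1))$, and the system is exactly $U$-controllable in time $T_0+T_1$.
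\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:time}]
Both proofs give the time $T_0+T_1$ for any $T_1$ sufficient for $U$. This does not depend on $q$. Since $T_0+L=T_*$, the first item follows from Proposition~\ref{prop:sym}.

For the second item, suppose that $sT<T_*$. Let $F_N=\{\sum_ik_i\omega_i:k_i\in\Z,\ |k_i|\le N\}$, and choose $N_0$ such that $F_{N_0}$ contains the atoms of the measure $\mu_T$ in \eqref{eq:mu}. For $t\in\R$, put
\[
\mathcal S(t)=\{(j,\gamma):\gamma\in F_N,\ t+\gamma\in(-\tau_j,0)\},\qquad
\mathcal S'(t)=\{\gamma\in F_{N+N_0}:t+\gamma\in[-T,0]\}.
\]
These sets are piecewise constant in $t$, and
\[
\int_\R\#\mathcal S(t)\,dt=T_*(2N+1)^d,\qquad\int_\R\#\mathcal S'(t)\,dt=T(2N+2N_0+1)^d .
\]
For large $N$, there is thus an open interval $J$ on which $\mathcal S$ and $\mathcal S'$ are constant and $\#\mathcal S>s\,\#\mathcal S'$. We shrink $J$ so that its translates by $F_N$ are disjoint.

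Let $\psi$ be reached with a $U$-control $u$ on $[-T,0]$. By \eqref{eq:mu}, for $t\in J$ the vector $(\psi_j(t+\gamma))_{(j,\gamma)\in\mathcal S}$ is the image of $(u(t+\gamma))_{\gamma\in\mathcal S'}$ under a fixed linear map. It therefore lies in a fixed finite union of proper subspaces of $\R^{\mathcal S}$. There is a bounded state for which this vector is a constant outside that closed set. Such a state is at positive distance from the set reached in time $T$.
\end{proof}

\begin{remark}
We do not decide whether the time $T=T_*$ itself is always admissible for symmetric cones that are not subspaces.
\end{remark}

\subsection{Internal couplings}\label{sec:coupled}

In this section $1<q<\infty$, $X=L^q((0,1),\R^n)$, and $D$ is any real matrix with entries in $L^\infty(0,1)$. We assume that the speeds are \emph{uniformly distinct}: there is $c>0$ such that, for $i\ne j$, either $\lambda_i-\lambda_j\ge c$ on $(0,1)$ or $\lambda_j-\lambda_i\ge c$ on $(0,1)$. Write $D=D_0+D_1$, where $D_0$ is the diagonal part. The \emph{diagonal system} is \eqref{eq:hyp} with $D_0$ in place of $D$. The symbols $K$, $Q$ and $H$ refer to it.

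For $\phi\in W^{1,q}((0,1),\R^n)$, set
\[
\mathcal A\phi=-\Lambda\phi'-D\phi,\qquad
\mathcal B\phi=\begin{pmatrix}\phi^+(0)\\\phi^-(1)\end{pmatrix}-M\begin{pmatrix}\phi^+(1)\\\phi^-(0)\end{pmatrix}.
\]
The restriction $A$ of $\mathcal A$ to $\ker\mathcal B$ is a bounded perturbation of the generator of the diagonal flow $S_0$. It generates a semigroup $S$, which is a group if $M$ is invertible. The solution starting at time $-T$ is defined by
\begin{equation}\label{eq:duhamel}
R(t)=R^0(t)-\int_{-T}^tS_0(t-s)D_1R(s)\,ds,
\end{equation}
where $R^0$ solves the diagonal system with the same data. For zero initial state and $u\in C_c^\infty(-T,0)$, the usual lifting of the boundary data shows that $R$ is a classical solution of $\partial_tR=\mathcal AR$, $\mathcal BR=Bu$.

Define the characteristic matrix $H_D(p)$ by $H_D(p)a=\mathcal B\phi$, where $\phi$ solves the ordinary differential equation $\mathcal A\phi=p\phi$ with $\phi(0)=a\in\C^n$. It is entire in $p$ and real for real $p$. The zeros of $\det H_D$ are the eigenvalues of $A$. They form a discrete set, which lies in a vertical strip if $M$ is invertible.

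\begin{theorem}\label{th:coupled}
Let $1<q<\infty$, let $D$ be bounded, and let the speeds be uniformly distinct. Assume that $M$ is invertible or that the closed cone $U$ is convex. Then System~\eqref{eq:hyp} is $L^q$-exactly $U$-controllable in some time if and only if
\begin{itemize}
\item[\textup{(a)}] the diagonal system satisfies \textup{(H1$^+$)}, \textup{(H2)} and \textup{(H3$^+$)}, and
\item[\textup{(b)}] conditions \textup{(H1)} and \textup{(H2)} hold with $H_D$ in place of $H$.
\end{itemize}
\end{theorem}

Without constraints, sufficiency is an instance of the compactness--uniqueness method \cite{DO,HO}. We combine that method with a fixed point argument of Krein--Rutman type, a classical tool for constrained problems (compare \cite{Son}).

For $u\in L^q_c$ supported in $\R_-$, let $Eu$ and $E_0u$ be the states at time $0$ of the coupled and diagonal systems. The following lemma is proved in the Appendix.

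\begin{lemma}\label{lem:compact}
For every $T>0$, the operator $E-E_0$ is compact from $L^q((-T,0),\R^m)$ to $X$.
\end{lemma}

We denote its adjoint by $\cK_T$. For $\xi\in X^*$, define a function $O\xi$ on $\R_-$ by $\langle\xi,Eu\rangle=\int (O\xi)^Tu$. Time invariance gives $O(S(s)^*\xi)=(O\xi)(\cdot-s)$ for $s\ge0$. Pairings are extended bilinearly to complexified spaces.

\begin{lemma}\label{lem:eig}
For $p\in\C$, there is a linear bijection $\xi\leftrightarrow g$ between $\ker(A^*-p)$ and $\{g\in\C^n:g^TH_D(p)=0\}$ such that $O\xi(t)=e^{-pt}B^Tg$. If $p$ is real, it preserves real vectors.
\end{lemma}

\begin{proof}
Both $\mathcal B$ and $\mathcal A-p$ are surjective on $W^{1,q}$. Consider the relation
\[
\langle\xi,(\mathcal A-p)\phi\rangle=g^T\mathcal B\phi\qquad\text{for all }\phi\in W^{1,q}.
\]
Given $\xi$, it has a solution $g$ exactly when the left-hand side vanishes on $\ker\mathcal B$, that is, when $A^*\xi=p\xi$. Given $g$, it has a solution $\xi$ exactly when the right-hand side vanishes on $\ker(\mathcal A-p)$, that is, when $g^TH_D(p)=0$. These solutions are unique. Along classical solutions, the relation gives $\frac d{dt}\langle\xi,R\rangle=p\langle\xi,R\rangle+g^TBu$. The formula for $O\xi$ follows.
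\end{proof}

Let $(U(t))_{t<0}$ be a piecewise constant family of closed convex cones, and put
\[
N_T(\xi)=\sup\big\{\langle\xi,Eu\rangle:\ u\in L^q((-T,0),\R^m),\ u(t)\in U(t),\ \|u\|_q\le1\big\}.
\]
This is the support function of a weakly compact convex set containing $0$. By the Baire and Hahn--Banach theorems, controls on $[-T,0]$ with $u(t)\in U(t)$ reach all of $X$ if and only if $N_T\ge c\|\cdot\|$ for some $c>0$. Define $N_T^0$ in the same way with $E_0$. Then
\begin{equation}\label{eq:NN}
|N_T(\xi)-N_T^0(\xi)|\le\|\cK_T\xi\| .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{th:coupled}]
\emph{Necessity.} Assume exact $U$-controllability in time $T$. If (b) failed, Lemma~\ref{lem:eig} would give a nonzero functional that vanishes, or is real and nonpositive, on all reachable states. So (b) holds.

To prove (a), take for $U(t)$ the closure of $\conv U$. By \eqref{eq:NN}, for some $c>0$,
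\begin{equation}\label{eq:ess}
c\|\xi\|\le N_T^0(\xi)+\|\cK_T\xi\|,\qquad\xi\in X^* .
\end{equation}
Identify $X$ with $\Sigma^q$ by \eqref{eq:char}. A function $h\in L^{q'}_{\rm loc}(\R,\R^n)$ defines $\xi_h\in X^*$ by $\langle\xi_h,\psi\rangle=\int h^T\psi$. By \eqref{eq:rep},
\begin{equation}\label{eq:test}
\langle\xi_h,E_0u\rangle=\int_{-T}^0h^TBu-\int_{-T}^0(Q^\sharp h)^Tz,\qquad
Q^\sharp h(t)=\big(h_j(t-\tau_j)\big)_j-K^Th(t),
\end{equation}
with $\|z\|_q\le C_T\|u\|_q$. For $0<\eta<\tau_{\min}$, let $f_\eta=\eta^{-1/q'}1_{(-\eta,0)}$. These functions have norm one in $L^{q'}$ and tend weakly to zero as $\eta\to0$.

Suppose that (H3$^+$) fails. Then $M$ is singular, so $U$ is convex and $\Ran K+BU$ is a proper convex cone. There is thus $g\ne0$ with $K^Tg=0$ and $g^TBv\le0$ on $U$. For $h=f_\eta g$ we have $Q^\sharp h=0$ on $(-T,0)$, hence $N_T^0(\xi_h)=0$. As $\eta\to0$, this contradicts \eqref{eq:ess}, because $\cK_T$ is compact.

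Suppose that (H2) fails at $(p,g)$. Define $\rho$ by \eqref{eq:rho} with $f=f_\eta$, and take $h(t)=\rho(t)e^{-pt}g$. Then $h^TBv\le0$ on $U$, and
\[
(Q^\sharp h)_j(t)=e^{p(\tau_j-t)}g_j\big(\rho(t-\tau_j)-\rho(t)\big).
\]
By \eqref{eq:slow} and \eqref{eq:test}, with constants independent of $\epsilon$ and $\eta$,
\[
N_T^0(\xi_h)\le C\epsilon\|\rho\|_{L^{q'}(-T,0)}\le C'\epsilon\|\rho\|_{L^{q'}(-\tau_{\min},0)}\le C''\epsilon\|\xi_h\| .
\]
Fix $\epsilon$ with $C''\epsilon\le c/2$ and let $\eta\to0$. The map $f\mapsto\rho$ is bounded and linear on $L^{q'}(\R)$, so $\xi_h$ tends weakly to zero. Its norm stays bounded below because $\rho\ge f_\eta$. This contradicts \eqref{eq:ess}.

Suppose that (H1$^+$) fails, and take $(p_k,g_k)$ as in \eqref{eq:bad}. Since (H3$^+$) holds, $\Re p_k$ is bounded. By Dirichlet's approximation theorem, there are arbitrarily large real $s$ for which all the numbers $e^{is\tau_j}$ are arbitrarily close to $1$. We may therefore assume that $\Im p_k\to\infty$. Let $h_k(t)=e^{-p_kt}g_k$. Then $Q^\sharp h_k=e^{-p_kt}H(p_k)^Tg_k$ and $h_k^TB\Pi$ tend to zero uniformly on $(-T,0)$. By the Riemann--Lebesgue lemma, $\xi_{h_k}$ tends weakly to zero. Taking for each $k$ the real or imaginary part with the larger norm, we contradict \eqref{eq:ess} once more. Thus (a) holds.

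\emph{Sufficiency.} Assume (a) and (b). Call $P>0$ \emph{nonresonant} if no two distinct zeros of $\det H_D$ differ by a multiple of $2\pi i/P$. This excludes only countably many values. We choose a family $U(t)\subset U$ with a nonresonant period $P$ as follows.

If $U$ is convex, let $U(t)=U$ and take any nonresonant $P$. Otherwise $M$ is invertible, so $T_0=0$ and $\det H_D$ has finitely many real zeros. Choose $v_0,\dots,v_{r-1}\in U$ spanning $W$ and satisfying \eqref{eq:frame} for both $H$ and $H_D$. Choose $\theta$ as in Proposition~\ref{prop:cone} with $P=r\theta$ nonresonant, and let $U(t)=\R_+v_j$ on $(j\theta,(j+1)\theta)$.

By the proof of Theorem~\ref{th:exact} and Proposition~\ref{prop:cone}, controls with $u(t)\in U(t)$ reach every state of the diagonal system in some time $T_2$. By \eqref{eq:NN}, for some $c>0$,
\begin{equation}\label{eq:ess2}
c\|\xi\|\le N_{T_2}(\xi)+\|\cK_{T_2}\xi\|,\qquad\xi\in X^* .
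\end{equation}
Let $\cN$ be the set of $\xi$ such that $N_T(\xi)=0$ for all $T$. Equivalently, $O\xi(t)^Tv\le0$ for almost every $t<0$ and all $v\in U(t)$. This is a closed convex cone, invariant under $S(P)^*$.

It suffices to prove that $\cN=\{0\}$. Indeed, if the coupled system is not exactly $U$-controllable in any time, there are unit vectors $\xi_k$ with $N_k(\xi_k)\le1/k$. A subsequence has a weak limit $\xi$, and $\|\cK_{T_2}\xi\|\ge c$ by \eqref{eq:ess2}. Since $N_T$ is weakly lower semicontinuous and nondecreasing in $T$, we get $\xi\in\cN\setminus\{0\}$.

Suppose then that $\cN\ne\{0\}$. Let $Z$ be the weak closure of the set of unit vectors of $\cN$. By \eqref{eq:ess2}, $Z$ is a weakly compact subset of $\cN\setminus\{0\}$, and the subspace $\cN\cap(-\cN)$ is finite-dimensional.

We claim that $S(P)^*\xi\ne0$ for $\xi\in\cN\setminus\{0\}$. This is clear if $S$ is a group. If $U$ is convex, $\cN$ is invariant under every $S(t)^*$. Suppose that $S(t)^*\xi$ vanishes for the first time at $t_0>0$. As $t\uparrow t_0$, the vectors $S(t)^*\xi/\|S(t)^*\xi\|$ have a weak cluster point in $Z$. This point is annihilated by $S(s)^*$ for every $s>0$, so it is zero, a contradiction.

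Next we find an eigenvector $\xi$ of $S(P)^*$ with nonzero eigenvalue. There are two cases.

(i) If $\cN\cap(-\cN)\ne\{0\}$, we take $\xi$ in the complexification of this invariant subspace.

(ii) Otherwise, for each point of $Z$, the Hahn--Banach theorem gives an element of $X$ that is nonnegative on $\cN$ and positive at that point. By compactness of $Z$, a finite sum $\phi_0$ of such elements satisfies $\langle\xi,\phi_0\rangle\ge c'\|\xi\|$ on $\cN$, with $c'>0$. The set $\{\xi\in\cN:\langle\xi,\phi_0\rangle=1\}$ is then convex and weakly compact. The map $\xi\mapsto S(P)^*\xi/\langle S(P)^*\xi,\phi_0\rangle$ sends it into itself and is weakly continuous. The Schauder--Tychonoff theorem gives a fixed point $\xi$.

Write the eigenvalue as $e^{p_0P}$. The function $t\mapsto e^{-p_0t}S(t)^*\xi$ is continuous and $P$-periodic. Its $k$th Fourier coefficient belongs to $\ker(A^*-p_0-2\pi ik/P)$. By Lemma~\ref{lem:eig} and nonresonance, only one coefficient is nonzero. Hence $A^*\xi=p\xi$ for some $p$, and $O\xi(t)=e^{-pt}B^Tg$ with $g\ne0$ and $g^TH_D(p)=0$.

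In case (i), $g^TB$ vanishes on all the cones $U(t)$, hence on $W$. This contradicts (H1) for $H_D$. In case (ii), $\xi$, $p$ and $g$ are real, and $g^TB$ is nonpositive on all the cones $U(t)$. This contradicts (H2) for $H_D$, or the choice of the $v_j$. Thus $\cN=\{0\}$.
\end{proof}

\begin{remark}
Condition (H2) cannot be removed from (a). Take
\[
\Lambda=\diag(1,-1),\qquad D=\begin{pmatrix}0&1\\-1&0\end{pmatrix},\qquad M=B=I_2 .
\]
The uncontrolled boundary conditions are periodic, and the eigenvalues of $A$ are $\pm i\sqrt{1+4\pi^2k^2}$, $k\in\Z$. By Theorem~\ref{th:coupled}, the system is exactly $\R^2$-controllable. It has no real eigenvalue, so in finite dimension Brammer's theorem would give controllability with nonnegative controls. However, $H(0)=0$, so the diagonal system violates (H2) for $U=\R_+^2$. The coupled system is therefore not $L^q$-exactly $\R_+^2$-controllable in any time, for any $q\in(1,\infty)$.
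\end{remark}

\section{Application to flows in networks}\label{sec:net}

Consider the flows on directed graphs of \cite[Section~6]{CFMS}, in which every vertex has an incoming and an outgoing edge and the controls act at the vertices. It is shown there that approximate controllability forces the graph to be a disjoint union of directed cycles. For such a graph, the flow is described by \eqref{eq:diff}, where the $j$th column of $K$ has a single nonzero entry $e^{-\zeta_j}$, in the row of the edge $\sigma(j)$ that follows the edge $j$. In particular, $K$ is invertible.

For a cycle $\mathcal C$, put
\[
p_{\mathcal C}=-\frac{\sum_{j\in\mathcal C}\zeta_j}{\sum_{j\in\mathcal C}\tau_j}.
\]
Let $g_{\mathcal C}\in\R^n$ vanish outside $\mathcal C$ and, on $\mathcal C$, be a positive solution of $g_{\sigma(j)}=e^{p_{\mathcal C}\tau_j+\zeta_j}g_j$. For real $p$, let $n_p$ be the number of cycles with $p_{\mathcal C}=p$. Let $B_p$ be the $n_p\times m$ matrix whose rows are the corresponding vectors $g_{\mathcal C}^TB$.

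\begin{corollary}
Suppose that the flow is controllable without constraints, in either of the senses of Corollary~\ref{cor:sparse}. Then, in the same sense:
\begin{enumerate}
\item it is controllable with one active control at each instant in every time $T>T_*$, and in no time $T<T_*$;
\item it is controllable in some time with nonnegative controls if and only if $B_p\R_+^m=\R^{n_p}$ whenever $n_p\ge1$. In that case it is also controllable in some time with one nonnegative control active at each instant.
\end{enumerate}
\end{corollary}

\begin{proof}
The equation $g^TH(p)=0$ reads $g_{\sigma(j)}=e^{p\tau_j+\zeta_j}g_j$ for all $j$. For real $p$, the vectors $g_{\mathcal C}$ with $p_{\mathcal C}=p$ form a basis of its solutions. So the condition in the second item is (H2) for $U=\R_+^m$. Since $K$ is invertible, the result follows from Theorems~\ref{th:approx} and~\ref{th:exact} and Corollary~\ref{cor:sparse}.
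\end{proof}

The equality $B_p\R_+^m=\R^{n_p}$ requires $m>n_p$. Without damping, all the numbers $p_{\mathcal C}$ vanish. Controllability with nonnegative controls then requires more controls than there are cycles.

\appendix

\section{Appendix}

The compactness of couplings between components with different speeds is well known for separated boundary conditions \cite{NRL,HO}. We give the argument for the boundary conditions and the regularity considered here.

\begin{proof}[Proof of Lemma~\ref{lem:compact}]
Let $R$ and $R^0$ be the solutions with zero state at time $-T$ and control $u$. Put
\[
V(t)=\int_{-T}^tS_0(t-s)D_1R^0(s)\,ds .
\]
We first show that
\begin{equation}\label{eq:smooth}
\|V(t)\|_{L^\infty}\le C\|u\|_q,\qquad t\in[-T,0].
\end{equation}
The function $V$ solves the diagonal system with zero data and source $D_1R^0$. Follow the characteristics backward through at most $T/\tau_{\min}+1$ reflections. For almost every $x$, this expresses each component of $V(t,x)$ as a sum of a bounded number of integrals with bounded weights. Each is an integral of some $(D_1R^0)_i$ along part of a characteristic $s=s_0+\kappa_i(x')$. By \eqref{eq:char}, and since $D_1$ has zero diagonal, such an integral is at most
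\[
C\sum_{j\ne i}\int_0^1\big|y_j\big(s_0+\kappa_i(x')-\kappa_j(x')\big)\big|\,dx',
\]
where $y$ is extended by zero outside $[-T,0]$. The derivative of $\kappa_i-\kappa_j$ is $1/\lambda_i-1/\lambda_j$. It has constant sign and is bounded away from zero. A change of variables bounds the last expression by $C\|y\|_1$, and \eqref{eq:smooth} follows from \eqref{eq:mu}.

Now let $u_k$ tend weakly to zero in $L^q$, and let $R_k$, $R_k^0$, $V_k$ be the corresponding functions. Fix $t$. By \eqref{eq:smooth} and the separability of $L^q$, the value $V(t,x)$ is given, for almost every $x$, by a linear functional of $u$ of norm at most $C$. Hence $V_k(t)\to0$ almost everywhere and boundedly, and therefore in $X$. By \eqref{eq:duhamel},
\[
\|(R_k-R_k^0)(t)\|_X\le\|V_k(t)\|_X+C\int_{-T}^t\|(R_k-R_k^0)(s)\|_X\,ds .
\]
Gronwall's lemma and dominated convergence give $(E-E_0)u_k\to0$ in $X$. Since $L^q$ is reflexive, $E-E_0$ is compact.
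\end{proof}

\end{document}
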